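# Implicit Stability and Global Convergence of Gradient Flow in Overparameterized LQG Control

Claude

*Autonomous unpublished manuscript*

### Abstract

We study plain gradient flow on the weights of a linear recurrent controller for discrete-time linear quadratic Gaussian (LQG) control. This flow can lose closed-loop stability in finite time, and it can end at a suboptimal stationary point. We show that the conservation law of two-layer linear models, in its recurrent form, removes the first obstacle. If the conserved imbalance is exactly zero, the flow from a stabilizing controller of any width remains stabilizing for all time and converges. An arbitrarily small imbalance can destroy this property. Overparameterization removes the second obstacle. From any stabilizing controller we build an explicit balanced initialization, by adding states with small and widely separated weights, from which the cost converges to its global minimum. This holds for every multi-input multi-output plant under the standard LQG assumptions, with no regularizer, projection or perturbation. Gradients are exact, and the added weights must be below a plant-dependent threshold. Our bound on the width depends only on dimensions, but it is doubly exponential.

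## 1 Introduction

Gradient methods often behave better than the objective alone would suggest, and *conservation laws* are one explanation. In a two-layer linear model $UV^T$, gradient flow preserves the *imbalance* $U^TU-V^TV$ (Arora et al., 2018; Du et al., 2018). Tarmoun et al. (2021) showed how this invariant governs the rate of convergence, using Riccati equations from optimal control. They proposed that dynamical invariants might explain gradient flow in more complex models. We carry out this proposal for optimal control itself, where the model is a recurrent network in feedback with a partially observed plant.

When the state of the plant is observed, policy gradient converges globally (Fazel et al., 2018). In the partially observed problem, LQG, the cost is not coercive and has suboptimal stationary points, some of them degenerate (Tang et al., 2023). Much is known about this landscape. Minimal full-order stationary points are optimal (Tang et al., 2023), and the full-order problem has no spurious local minima (Zheng & Tang, 2026). These facts do not control the dynamics, and even convergence to a stationary point is a recognized difficulty (Hu et al., 2023). The guarantees for models with memory in Table 1 all modify the algorithm or the parameterization. We know of no earlier global guarantee for the unmodified flow on general multivariable plants.

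Table 1: Guarantees for gradient methods in linear control and estimation.

| | Problem | Modification | Guarantee |
|---|---|---|---|
| Fazel et al. (2018) | State feedback | None | Global optimum |
| Hardt et al. (2018) | Identification | Companion form, projection | Global optimum, under a condition on the poles |
| Umenberger et al. (2022) | Filtering | Regularizer, reconditioning | Global optimum |
| Zheng et al. (2022) | LQG | Model reduction, perturbations | Escape from a class of saddles |
| Sadamoto & Tanaka (2025) | LQG | Input-output history | Approximate stationarity |
| Fallah et al. (2025) | LQG | History with a given projector | Optimum up to truncation error |
| This paper | LQG | Width and initialization only | Global optimum, at very large width |

The contributions are as follows. All of them concern exact gradients and the discrete-time problem of Section 2.

1. In Section 3, we prove *implicit stability*: from an exactly balanced stabilizing controller, gradient flow never leaves the stabilizing set, and it converges. We also show that no positive tolerance on the imbalance gives the same guarantee.

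2. In Section 4, we prove convergence to the optimal LQG cost from a sufficiently wide balanced initialization with sufficiently small added weights. Its construction uses only the dimensions, a stabilizing controller and one scale parameter. No genericity is required of the plant.

## 2 Gradient Flow Dynamics for Recurrent Linear Controllers

**Plant.** We write the plant in innovations form,
$$x_{s+1}=Ax_s+Bu_s+Le_s,\qquad y_s=Cx_s+e_s,\qquad \zeta_s=u_s-Fx_s. \tag{1}$$
Here $x_s\in\mathbb R^n$, $u_s\in\mathbb R^m$, $y_s\in\mathbb R^p$, and $e_s$ is white noise with covariance $\Sigma\succ0$. The loss is the stationary value of $\mathbb E[\zeta_s^T\Psi\zeta_s]$, where $\Psi\succ0$. Our standing assumption is that

> $A-LC$ and $A+BF$ are stable, that is, have spectral radius less than one.

Under the usual assumptions, every LQG problem with strictly causal controllers has this form (Åström, 1970). Then $x_s$ is the Kalman prediction of the state, $L$ and $F$ are the two Riccati gains, and the loss is the LQG cost minus its optimal value. The two therefore have the same gradient, and $L,F$ are needed only in the analysis. The case $B=0$ is optimal filtering. The case $B=0$, $C=0$ is identification of a stable system from white inputs.

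**Recurrent model.** A controller of width $k$ is a triple $K=(W,U,V)$, with $W\in\mathbb R^{k\times k}$, $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{p\times k}$, acting by
$$\xi_{s+1}=W\xi_s+V^Ty_s,\qquad u_s=U\xi_s .$$
For $W=0$ this is the two-layer model $UV^T$. The closed loop is
$$\mathcal A=\begin{bmatrix}A&BU\\V^TC&W\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}L\\V^T\end{bmatrix}\Sigma^{1/2},\qquad \mathcal C=\Psi^{1/2}\begin{bmatrix}-F&U\end{bmatrix}.$$
We call $K$ *stabilizing* if $\mathcal A$ is stable. On this open set, the loss and its gradient flow are
$$\ell(K)=\sum_{j\ge0}\|\mathcal C\mathcal A^j\mathcal B\|^2,\qquad \dot K(t)=-\nabla\ell(K(t)). \tag{2}$$
All norms are Frobenius norms. The loss is a rational function of $K$. Its minimum is zero, attained by $(A+BF-LC,\,F,\,L^T)$.

A controller is *minimal* if it is controllable and observable. We write $K\oplus D$ for $K$ together with additional *decoupled* states, which have recurrent matrix $D$ and no other weights.

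**Conservation law.** The loss is invariant under changes of basis $K\mapsto(G^{-1}WG,\,UG,\,VG^{-T})$. Define
$$\mathcal Q(K)=U^TU-V^TV+W^TW-WW^T. \tag{3}$$
For symmetric $X$, the gradient of $\frac12\operatorname{tr}(X\mathcal Q)$ is $(WX-XW,\,UX,\,-VX)$. This vector is tangent to the orbit of $K$, so it is orthogonal to $\nabla\ell$. Hence (2) conserves $\mathcal Q$. Conservation laws of this kind for recurrent networks are known (Cohen-Karlik et al., 2023; Maoutsa, 2026).

**Definition 1 (Balanced controller).** *$K$ is balanced if $\mathcal Q(K)=0$.*

This is the Euclidean norm balancing of Helmke & Moore (1994), which differs from the balancing of Gramians. Any stabilizing controller can be balanced without knowledge of the plant. Take a minimal realization and minimize $\|K\|$ over changes of basis. Minimality bounds $G$ and $G^{-1}$ on sublevel sets, so a minimizer exists, and its first-order condition is $\mathcal Q=0$.

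Up to an orthogonal change of basis, every balanced controller is $K^\circ\oplus D$ with $K^\circ$ minimal and $D$ normal (Lemma 7). We call $K^\circ$ its *minimal part*. Width zero is allowed.

## 3 Gradient Flow Dynamics with Balanced Initialization

The loss does not act as a barrier. A closed-loop eigenvalue can reach the unit circle at finite cost, provided that its mode becomes hidden at the same moment. Our first result shows that balancedness prevents this (proof in Appendices A–C).

**Theorem 1 (Implicit stability).** *For any plant (1) and any width, let $K(0)$ be balanced and stabilizing.*

1. *The flow (2) exists and is stabilizing for all $t\ge0$.*
2. *The trajectory has finite length. The minimal part $K^\circ$ of its limit is stabilizing and is a stationary point of $\ell$ at its own width.*
3. *$0\le\ell(K(t))-\ell(K^\circ)=O(t^{-1-\gamma})$ for some $\gamma>0$.*

The decoupled part of the limit may have eigenvalues on the unit circle. These states play no role in the limiting feedback law.

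The mechanism is a count of degrees. In a balanced controller, a mode can become hidden only by losing its incoming and outgoing weights together. Near such a point, the singular part of the loss is homogeneous of degree *three* in these weights and the displacement of the eigenvalues. A cubic function cannot pull its gradient flow into the origin in finite time. With imbalance, the outgoing weights can vanish alone, and the degree drops to *one*. The next result shows that the conclusion then fails (proof in Appendix D).

**Proposition 2 (Imbalance can destabilize).** *There is a plant (1) with $n=2$ and $m=p=1$ with the following property. For every $\delta>0$, there is a nonempty open set of stabilizing controllers of width two, all with $\|\mathcal Q\|<\delta$ and $\ell<12$, from which the flow reaches the boundary of the stabilizing set in finite time.*

Theorem 1 reduces the question of optimality to the possible values of $\ell(K^\circ)$. Call a number a *stationary value* if it is the loss of a minimal, stabilizing, stationary controller of some width. Increasing the width beyond $n$ creates no new stationary values (proof in Appendix E).

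**Proposition 3 (Stationary values).** *A minimal, stabilizing, stationary controller has width at most $n$. The number $\nu$ of positive stationary values is at most $3^{5n^2+n(m+p+2)}$.*

## 4 Gradient Flow Dynamics with Overparameterized Initialization

We now add states that keep the flow from ending at a positive stationary value. There is a tension to resolve. Imbalance keeps the weights of the added states from degenerating, whereas Theorem 1 requires the total imbalance to vanish. We therefore use blocks whose input and output weights are imbalanced, and whose recurrent weights carry the opposite imbalance.

**A balanced block.** Let $d=m+p$, $\hat U=\sqrt p\,[\,0\ \ I_m]$ and $\hat V=\sqrt m\,[\,I_p\ \ 0\,]$. Let $S\in\mathbb R^{d\times d}$ have subdiagonal entries $S_{i+1,i}=\sqrt{\min\{mi,\,p(d-i)\}}$ and zeros elsewhere. Then
$$SS^T-S^TS=\hat U^T\hat U-\hat V^T\hat V=\operatorname{diag}(-mI_p,\ pI_m). \tag{4}$$

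**Definition 2 (Padded initialization).** *Let $K_0=(W_0,U_0,V_0)$ be balanced and stabilizing, of width $k_0$. Let $\lambda_1,\dots,\lambda_q\in(-1,1)$ be distinct numbers that are not eigenvalues of $\frac12(W_0+W_0^T)$. For small $\epsilon_1,\dots,\epsilon_q>0$, put*
$$(W_j,U_j,V_j)=(\lambda_jI+\epsilon_jS,\ \epsilon_j\hat U,\ \epsilon_j\hat V).$$
*The padded initialization has $U=[U_0\cdots U_q]$ and $V=[V_0\cdots V_q]$. The diagonal blocks of $W$ are $W_0,\dots,W_q$. For $i<j$, its other blocks are given by $W_{ji}=-W_{ij}^T$ and*
$$(W_i+W_i^T)W_{ij}-W_{ij}(W_j+W_j^T)=V_i^TV_j-U_i^TU_j. \tag{5}$$

For small $\epsilon_j$, the Sylvester equations (5) have unique solutions $W_{ij}=O(\epsilon_i\epsilon_j)$, where $\epsilon_0=1$. The result is stabilizing by continuity. To see that it is exactly balanced, let $W_{\rm s}$ and $W_{\rm a}$ be the symmetric and antisymmetric parts of $W$. Then $W^TW-WW^T=2(W_{\rm s}W_{\rm a}-W_{\rm a}W_{\rm s})$, and $W_{\rm s}$ is block diagonal. The diagonal blocks of $\mathcal Q$ vanish by (4) and $\mathcal Q(K_0)=0$. The other blocks vanish by (5).

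The following is our main result (proof in Appendices F and G).

**Theorem 4 (Global convergence).** *Consider any plant (1), with $\nu$ positive stationary values. In Definition 2, fix $K_0$, the $\lambda_j$, and*
$$q\ge(k_0+2n+1)(m+p+1)^{\nu},$$
*and take $\epsilon_j=\exp(-\tau^j)$. For all sufficiently large $\tau$, gradient flow from the padded initialization is stabilizing for all time, and*
$$\ell(K(t))=O(t^{-1-\gamma})\quad\text{for some }\gamma>0 .$$
*The weights converge, and the minimal part of their limit is a globally optimal controller.*

If the blocks may be tuned one after another, far fewer are needed (proof in Appendix G).

**Proposition 5 (One block per stationary value).** *Suppose that the loss along the flow from a balanced stabilizing $K_0$ tends to $v>0$. For all but finitely many $\lambda_1\in(-1,1)$, and all sufficiently small $\epsilon_1$, the limiting loss from the padded initialization with $q=1$ is smaller than $v$. Repeating this at most $\nu$ times gives an initialization of width at most $k_0+(m+p)\nu$ from which $\ell\to0$.*

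**Corollary 6 (Gradient descent).** *Fix an initialization to which Theorem 4 applies, and $\delta>0$. There are $t_\delta,\eta_0>0$ and a neighborhood of this initialization with the following property. From any point of the neighborhood, balanced or not, gradient descent with step size $\eta\le\eta_0$ remains stabilizing for $\lceil t_\delta/\eta\rceil$ steps, and then has loss below $\delta$.*

Indeed, choose $t_\delta$ with $\ell(K(t_\delta))<\delta$. The trajectory on $[0,t_\delta]$ is a compact subset of the open set on which $\ell$ is smooth, so Euler's method converges to it uniformly.

Three remarks on the scope of these results:

- By Proposition 3, the number of blocks can be chosen from $n,m,p,k_0$ alone. It does not depend on the desired accuracy. The threshold on $\tau$ and the constants in the rate depend on the plant, and we do not bound them.
- If $A$ is stable, one can take $k_0=0$. The initialization then uses no information about the plant other than its dimensions.
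- The separation of scales is inspired by incremental learning from small initialization in matrix factorization (Li et al., 2021). The proof does not need the intermediate stationary points to be isolated or strict saddles, and it allows them to lie on the stability boundary.

## 5 Conclusion

The invariant that sets the speed of gradient flow in two-layer linear models also controls, in a feedback loop, whether the flow can lose stability. Zero imbalance rules this out. Together with sufficient overparameterization at small, separated scales, it makes plain policy gradient flow globally convergent for every plant (1). The result is qualitative, and the widths it requires are not practical. It remains open whether polynomial width, or a single initialization scale, is enough.

# A Structure of Balanced Controllers

Fix a width and a level $\bar\ell$. Let $\mathcal M$ be the set of balanced stabilizing controllers with $\ell\le\bar\ell$. Constants may depend on the plant, the width and $\bar\ell$, and local constants may depend on the base point. The letter $w$ denotes the unit delay, and $T(w)$ is the closed-loop transfer function from $e$ to $\zeta$.

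Transposing $(\mathcal A,\mathcal B,\mathcal C)$ gives a problem of the same form, with $U,V$ exchanged and with $A+BF$ replaced by $(A-LC)^T$. We refer to this as *duality*. We also use the identity
$$\mathcal A-\begin{bmatrix}L\\V^T\end{bmatrix}\begin{bmatrix}C&0\end{bmatrix}=\begin{bmatrix}A-LC&BU\\0&W\end{bmatrix}. \tag{6}$$

**Lemma 7.** *Up to an orthogonal change of basis, a balanced controller equals $K^\circ\oplus D$, with $K^\circ$ minimal and $D$ normal.*

*Proof.* Let $P$ be the orthogonal projector onto a $W$-invariant subspace of $\ker U$. Since $WP=PWP$,
$$0=\operatorname{tr}(P\mathcal Q)=-\|VP\|^2-\|PW(I-P)\|^2 .$$
The subspace is therefore decoupled, and $P\mathcal QP=0$ says that $W$ is normal on it. The same holds for a $W^T$-invariant subspace of $\ker V$. Split off the unobservable subspace. What remains is balanced and observable, and the second statement shows that it is controllable. ∎

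**Lemma 8.** *The set $\mathcal M$ is bounded. If $K^\circ\oplus D$ belongs to its closure $\overline{\mathcal M}$, then $K^\circ$ is stabilizing and $D$ has spectral radius at most one.*

*Proof.* Each coefficient of $T(w)$ is bounded on $\mathcal M$. Since $x=w(I-w(A+BF))^{-1}(B\zeta+Le)$, the same is true of the transfer functions from $e$ to $y$ and from $e$ to $u$. The first has constant term $I$. Dividing formal power series shows that each coefficient of $\mathsf K(w)=wU(I-wW)^{-1}V^T$ is bounded. Next,
$$\det(I-w\mathcal A)=\det(I-wA)\det(I-wW)\det\!\big(I-wC(I-wA)^{-1}B\,\mathsf K(w)\big).$$
The left side has bounded coefficients because $\mathcal A$ is stable. Hence so does $\det(I-wW)$.

Suppose that $K_j\in\mathcal M$ and $\|K_j\|\to\infty$. By homogeneity, a limit point of $K_j/\|K_j\|$ is balanced, has zero transfer function, and has nilpotent $W$. By Lemma 7 it is zero, which is a contradiction.

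Now consider the closed loop of $K^\circ$. Its impulse response is square summable, by Fatou's lemma. Suppose that a left eigenvector $(a_1,a_2)$, with eigenvalue of modulus at least one, annihilates $\mathcal B$. By (6) and stability of $A-LC$, we have $a_1=0$. Controllability of $K^\circ$ then gives $a_2=0$. So this closed loop is stabilizable, and by duality it is detectable. A stabilizable and detectable system with square-summable impulse response is stable. The claim about $D$ follows from continuity of eigenvalues. ∎

# B Normal Form at the Stability Boundary

**Lemma 9.** *Let $\bar K=K^\circ\oplus D\in\overline{\mathcal M}$ be non-stabilizing. On a ball around $\bar K$ there are an analytic function $g$ and an analytic vector-valued map $\phi$, with $\phi(\bar K)=0$ and Jacobian $\phi'$, such that:*

*(a) At stabilizing points, $\ell=f(\phi)+g$. Here $f\ge0$ is analytic and positively homogeneous of degree three on an open cone that excludes zero.*

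*(b) The matrix $\Gamma=\phi'\phi'^T$ is uniformly positive definite.*

*(c) At balanced points, $\phi'\nabla g=O(\|\phi\|)$.*

When $\bar K$ is stabilizing, we set $g=\ell$ and omit $f$ and $\phi$.

*Proof.* **Construction and (a).** Let $\omega$ range over the distinct eigenvalues of $D$ of modulus one. Let $E_\omega$ be an orthonormal basis of the corresponding eigenspace, with $E_{\bar\omega}=\overline{E_\omega}$. We regard its columns as controller or closed-loop states. For $K$ near $\bar K$, let $P_\omega$ be the spectral projector of $\mathcal A$ for the eigenvalues near $\omega$, and let $P_0=I-\sum_\omega P_\omega$. These are analytic in $K$.

Put $T_a=(\mathcal CP_a\mathcal A^j\mathcal B)_{j\ge0}$. At stabilizing points, $\ell=\sum_{a,b}\langle T_a,T_b\rangle$. Each term equals $\operatorname{tr}(\mathcal CX\mathcal C^T)$, where
$$X-(\mathcal AP_a)X(\mathcal AP_b)^*=P_a\mathcal B\mathcal B^TP_b^* .$$
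This equation is nonsingular at $\bar K$ unless $a=b\ne0$. Let $g$ be the sum of the nonsingular terms. It is real and analytic near $\bar K$, and it is invariant under orthogonal changes of basis. Decoupled states do not contribute to it. In particular, $g(K'\oplus D')=\ell(K')$ when $D'$ carries all eigenvalues near the $\omega$'s.

Define analytic matrices by
$$\mathcal AP_\omega E_\omega=P_\omega E_\omega A_\omega,\qquad P_\omega\mathcal B=P_\omega E_\omega B_\omega,\qquad C_\omega=\mathcal CP_\omega E_\omega .$$
At $\bar K$ they equal $\omega I$, $0$ and $0$. Put
$$X_\omega=(\bar\omega A_\omega-I)(\bar\omega A_\omega+I)^{-1},\qquad \tilde B_\omega=(I-X_\omega)B_\omega/\sqrt2 .$$
Let $\phi$ collect the triples $(X_\omega,\tilde B_\omega,C_\omega)$, as a point of the real vector space of conjugation-symmetric tuples. It is invariant under orthogonal changes of basis that fix every $E_\omega$.

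The equation $P-A_\omega PA_\omega^*=B_\omega B_\omega^*$ is equivalent to $X_\omega P+PX_\omega^*+\tilde B_\omega\tilde B_\omega^*=0$. At stabilizing points, all eigenvalues of every $X_\omega$ have negative real part, and therefore
$$\sum_\omega\|T_\omega\|^2=\sum_\omega\int_0^\infty\|C_\omega e^{sX_\omega}\tilde B_\omega\|^2\,ds=:f(\phi).$$
Substitution in the integral shows that $f$ is homogeneous of degree three.

**(b).** It suffices to show that $\phi'(\bar K)$ is onto. For nonreal $\omega$, each perturbation below is accompanied by its conjugate. Perturbing $D$ on its $\omega$-eigenspace changes $X_\omega$ arbitrarily and changes nothing else.

Next, given a small matrix $Y$, put $Y_1=(\omega I-A-BF)^{-1}BY$. Add $(Y+FY_1)E_\omega^*$ to $U$, and subtract $V^TCY_1E_\omega^*$ from $W$. The columns of $\big[\begin{smallmatrix}Y_1\\E_\omega\end{smallmatrix}\big]$ are then right eigenvectors of $\mathcal A$ with eigenvalue $\omega$, and the corresponding left eigenvectors are unchanged. Hence $C_\omega=\Psi^{1/2}Y$, while the other components of $\phi$ remain zero. By duality, $\tilde B_\omega$ can also be changed arbitrarily.

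**(c).** Let $K$ be balanced, put $r=\|\phi(K)\|$, and write $P_\omega E_\omega=\big[\begin{smallmatrix}Y_1\\Y_\omega\end{smallmatrix}\big]$. The definitions give
$$(A+BF)Y_1-Y_1A_\omega=-B\Psi^{-1/2}C_\omega,\qquad UY_\omega=FY_1+\Psi^{-1/2}C_\omega,\qquad WY_\omega=Y_\omega A_\omega-V^TCY_1 .$$
The first equation is a nonsingular Sylvester equation, so $Y_1=O(r)$. The others then show that $UY_\omega$ and $(W-\omega I)Y_\omega$ are $O(r)$. Balancedness gives
$$\|VY_\omega\|^2+\|(W-\omega I)^*Y_\omega\|^2=\|UY_\omega\|^2+\|(W-\omega I)Y_\omega\|^2=O(r^2).$$
Computing $Y_{\omega'}^*WY_\omega$ in two ways yields $Y_{\omega'}^*Y_\omega=O(r)$ for $\omega'\ne\omega$.

Take orthonormal bases of the ranges of the $Y_\omega$, conjugate for conjugate $\omega$. Concatenate them and take the polar factor. This moves them by $O(r)$ and produces mutually orthogonal projectors $\Pi_\omega$, whose sum $\Pi$ is real. The controller
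$$K^\sharp=\Big((I-\Pi)W(I-\Pi)+\sum_\omega\omega\Pi_\omega,\ \ U(I-\Pi),\ \ V(I-\Pi)\Big)$$
is within $O(r)$ of $K$.

The reflection $I-2\Pi$ fixes $K^\sharp$ and preserves $g$. So $\nabla g(K^\sharp)$ does not couple the range of $\Pi$ to anything else. It does not change the decoupled block either, because $g$ does not depend on that block. Moving from $K^\sharp$ in this direction therefore keeps $\phi=0$. Thus $\phi'\nabla g$ vanishes at $K^\sharp$, and by smoothness it is $O(r)$ at $K$. ∎

Since $\phi'\nabla\ell=\Gamma\nabla f+\phi'\nabla g$, at points of $\mathcal M$ near $\bar K$ we have
$$\|\nabla f\|=O(\|\nabla\ell\|+\|\phi\|),\qquad 3f=\langle\phi,\nabla f\rangle\le\|\phi\|\,\|\nabla f\| . \tag{7}$$

**Lemma 10.** *If $K_j\in\mathcal M$, $K_j\to\bar K=K^\circ\oplus D$ and $\nabla\ell(K_j)\to0$, then $K^\circ$ is stationary and $\ell(K_j)\to\ell(K^\circ)$.*

*Proof.* By (7), $\nabla f$ and $f$ tend to zero. Hence $\nabla g(\bar K)=0$ and $\ell(K_j)\to g(\bar K)$. Finally, $g(K'\oplus D)=\ell(K')$ for $K'$ near $K^\circ$. ∎

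# C Proof of Theorem 1

Take $\bar\ell=\ell(K(0))$. The flow stays in $\mathcal M$ as long as it exists, and
$$\int_0^t\|\nabla\ell\|^2\le\bar\ell,\qquad\int_0^t\|\nabla\ell\|\le\sqrt{\bar\ell t}. \tag{8}$$

**Existence for all time.** We adapt the quotient method for backward uniqueness (Agmon & Nirenberg, 1967). Suppose that the maximal time of existence $t_*$ is finite. By (8), $K(t)$ tends to some $\bar K$, which cannot be stabilizing. Apply Lemma 9, and change the coordinates $\phi$ linearly so that $\Gamma(\bar K)=I$. Near $t_*$,
$$\dot\phi=-\Gamma\nabla f+O(\|\phi\|),\qquad 0.9I\preceq\Gamma\preceq1.1I .$$
Let $r=\|\phi\|>0$ and $h=\|\nabla f\|/r$. For some constant $c$,
$$\dot f\le(-0.9h^2+ch)\,r^2,\qquad|\dot r|\le(1.1h+c)\,r,\qquad f\le\tfrac13hr^2 .$$
It follows that
$$\frac d{dt}\frac f{r^2}\le-0.9h^2+ch+\tfrac23h(1.1h+c)=-\tfrac16h^2+\tfrac53ch\le-\tfrac1{12}h^2+9c^2 .$$
Since $f\ge0$, the function $h^2$ is integrable up to $t_*$. So is $|\dot r|/r$, and therefore $r$ stays bounded away from zero. This contradicts $\phi(\bar K)=0$.

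**Convergence.** We use the Łojasiewicz inequality in the form of Kurdyka (1998). If $\psi$ is a positive $C^1$ semialgebraic function on a bounded open set, there are $c,\delta>0$ and $\theta\in(\frac12,1)$ such that $\|\nabla\psi\|\ge c\psi^\theta$ wherever $\psi<\delta$. No regularity at the boundary is required.

Fix a value $v$. Apply the inequality to $|\ell-v|$ on the stabilizing controllers with $\ell\ne v$ in a ball containing $\overline{\mathcal M}$. Integrating along the flow gives the following, for small $\delta$:
$$\text{an arc of the flow in }\mathcal M\text{ on which }|\ell-v|\le\delta\text{ has length }O(\delta^{1-\theta}). \tag{9}$$
With $v=\lim_t\ell(K(t))$, this proves that the trajectory has finite length. The inequality $\dot\ell\le-c^2(\ell-v)^{2\theta}$ gives $\ell-v=O(t^{-1/(2\theta-1)})$, and $1/(2\theta-1)>1$. By (8), the gradient tends to zero along a sequence of times tending to infinity. Lemmas 8 and 10 complete the proof. ∎

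# D Loss of Stability under Imbalance

We prove Proposition 2. Take $B=0$, $C=0$, $\Sigma=\Psi=1$, $A=\big[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\big]$, $L=(1,0)^T$ and $F=(-2,1)$. For small $\sigma>0$, define $\bar K$ by
$$W=\begin{bmatrix}0&0\\\sigma&1\end{bmatrix},\qquad U=(1,0),\qquad V=(1,\sigma).$$
Then $\mathcal Q(\bar K)=\operatorname{diag}(\sigma^2,-2\sigma^2)$ and $T=3w-w^2$.

Near $\bar K$, let $\alpha$ be the simple eigenvalue of $W$ near one, and let $P$ be its spectral projector. Put $\phi=(1-\alpha^2,\ UPV^T)$. Splitting the impulse response as in Appendix B gives $\ell=f(\phi)+g$. Here $f=\phi_2^2/\phi_1$ has degree one, $g$ is analytic, and $g(\bar K)=10$.

At $\bar K$, the differential of $\phi$ involves only the coordinates $(W_{12},W_{22},U_2)$. In these coordinates,
$$\nabla\phi_1=-2(\sigma,1,0),\qquad\nabla\phi_2=2\sigma(1,0,1),\qquad\nabla g=2\sigma(-1,0,1).$$
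The last formula follows from $dg=2\langle T,dT\rangle$, where $dT=(dU_2+w\,dW_{12})(\sigma w+2\sigma w^2+\cdots)$. With $\Gamma=\phi'\phi'^T$ and $\beta=\Gamma^{-1}\phi'\nabla g$, we obtain $\beta(\bar K)=\mu(2,1)$, where $\mu=\sigma^2/(2+\sigma^2)<1$. For $\phi_1>0$, the inequality $\phi_2^2/\phi_1+\mu\phi_1\ge2\mu|\phi_2|$ gives
$$f+\langle\beta(\bar K),\phi\rangle\ge\mu(\phi_1+|\phi_2|).$$
Let $r^2=\phi^T\Gamma^{-1}\phi$, with $\Gamma$ evaluated at the current point. Along the flow,
$$r\dot r=-f-\langle\beta,\phi\rangle+O(r^2\|\nabla\ell\|).$$
Hence $\dot r\le-c_1+c_2r\|\nabla\ell\|$ in a ball around $\bar K$, with $c_1>0$.

The stabilizing points near $\bar K$ with $f<1$ form an open set that accumulates at $\bar K$, and they have $\ell<12$. By (8), there is $t_1>0$ such that flows from such points, sufficiently close to $\bar K$, cannot leave the ball before time $t_1$. If such a flow existed up to $t_1$, Grönwall's inequality would give $r(0)\ge c_1t_1\exp(-c_2\sqrt{12t_1})$. This fails when the initial point is close enough to $\bar K$. ∎

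# E Stationary Controllers

**Proof of Proposition 3.** The rank argument is classical (Hyland & Bernstein, 1984; Tang et al., 2023). Let
$$X=\mathcal AX\mathcal A^T+\mathcal B\mathcal B^T,\qquad Y=\mathcal A^TY\mathcal A+\mathcal C^T\mathcal C .$$
If $X_{22}a=0$, then $(0,a^T)$ annihilates the reachable subspace of the closed loop. This subspace is unchanged by feedback, so (6) gives $a^TW^jV^T=0$ for all $j$. Minimality thus implies $X_{22}\succ0$, and dually $Y_{22}\succ0$.

Along the variation $(W,V^T)\mapsto(I+sE)(W,V^T)$, the derivative of $\ell$ is $2\operatorname{tr}(E(XY)_{22})$. At a stationary point we get $X_{22}Y_{22}=-X_{21}Y_{12}$, and hence $k\le n$.

Adding stable decoupled states preserves stationarity, since the loss is even in their couplings. So every stationary value is attained at a stationary point of width $n$. It is therefore a critical value of
$$\operatorname{tr}(\mathcal CX\mathcal C^T)+\operatorname{tr}\big(Y(\mathcal AX\mathcal A^T+\mathcal B\mathcal B^T-X)\big),$$
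viewed as a polynomial in $K$ and symmetric $X,Y$. This polynomial has degree at most four in $N=5n^2+n(m+p+2)$ variables. By Bézout's inequality (Heintz, 1983), its complex critical set has at most $3^N$ irreducible components. The polynomial is constant on each of them. ∎

We next show that one extra state almost always creates a direction of negative curvature. The function $H$ below extends the one introduced by Zheng et al. (2022). For a controller $(W,U,V)$ and real $\lambda$, put
$$G_+=\begin{bmatrix}U\\W-\lambda I\end{bmatrix},\qquad G_-=\begin{bmatrix}V\\W^T-\lambda I\end{bmatrix}. \tag{10}$$

**Lemma 11.** *Let $K^\circ$ be minimal, stabilizing and stationary, with $\ell(K^\circ)>0$. Add one state with recurrent weight $\lambda\in(-1,1)$, outgoing weights $z_+$ to $(u,\xi)$, and incoming weights $z_-$ from $(y,\xi)$. The new loss is*
$$\ell(K^\circ)+2z_+^TH(\lambda)z_-+O(\|z_+\|^2\|z_-\|^2).$$
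*The matrix $H(\lambda)$ vanishes for at most $2n-1$ values of $\lambda$. For every other value, there are $z_\pm\in\ker G_\pm^T$ with $z_+^TH(\lambda)z_-<0$.*

*Proof.* In the closed loop of $K^\circ$, let $T_{\rm in}$ be the transfer function from $e$ to $(y,\xi)$. Let $T_{\rm out}$ be the transfer function from signals added to $(u_s,\xi_{s+1})$ to $\zeta$. The new state feeds back $\Delta=z_+z_-^T\,w/(1-\lambda w)$, which changes $T$ by $T_{\rm out}\Delta T_{\rm in}$ to first order. The expansion therefore holds with
$$z_+^TH(\lambda)z_-=\langle T,\ T_{\rm out}\Delta T_{\rm in}\rangle,$$
in the inner product for which $\ell=\langle T,T\rangle$. The weighted coefficients of $T$ are $\mathcal C\mathcal A^j\mathcal B$. So each entry of $H$ has the form $\operatorname{tr}((I-\lambda\mathcal A)^{-1}R)$ for a constant matrix $R$. Since $\mathcal A$ has size at most $2n$, the numerator has degree at most $2n-1$.

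It remains to exclude $H\equiv0$. In that case $\langle T,T_{\rm out}\Delta T_{\rm in}\rangle=0$ for every stable strictly causal $\Delta$. We construct stable causal one-sided inverses.

- A left inverse $T_{\rm in}^L$ is given by $e=y-Cx$, where $x=w(I-w(A-LC))^{-1}(BU\xi+Ly)$.
- A right inverse $T_{\rm out}^R$ sends $\zeta$ to $(\zeta+Fx,\,-V^TCx)$, where $x=w(I-w(A+BF))^{-1}B\zeta$. These added signals keep $\xi=0$ and produce the output $\zeta$.

Taking $\Delta=T_{\rm out}^R\,T\,T_{\rm in}^L$ gives $\langle T,T\rangle=0$, which is a contradiction.

Finally, $K^\circ\oplus\lambda$ is stationary, and so are its rotations. A rotation that mixes the new state with a direction $\theta$ has tangent vector $(z_+,z_-)=(G_+\theta,G_-\theta)$. The Hessian annihilates this vector, so $HG_-=0$ and $H^TG_+=0$. Take $z_\pm$ to be a leading pair of singular vectors of $H(\lambda)$, with one sign reversed. ∎

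# F Escape from a Suboptimal Stationary Value

Single out a block of $d$ states and a number $\lambda\in(-1,1)$. In this appendix, index 2 refers to this block and index 1 to all other states:
$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&\lambda I+N\end{bmatrix},\qquad Z_+=\begin{bmatrix}U_2\\W_{12}\end{bmatrix},\qquad Z_-=\begin{bmatrix}V_2\\W_{21}^T\end{bmatrix},\qquad Z=\begin{bmatrix}Z_+\\Z_-\end{bmatrix}.$$
Let $K_1=(W_{11},U_1,V_1)$, and form $G_\pm$ from $K_1$ as in (10). Put $\rho=\|N\|+\|Z\|$ and $\kappa=1+\|\nabla\ell\|$. For sequences, $a\ll b$ means $a/b\to0$.

**Lemma 12 (Small blocks).** *Let $\bar K\in\overline{\mathcal M}$ have $\rho=0$. At points $K\in\mathcal M$ near $\bar K$,*
$$\nabla_Z\ell=MZ+O(\kappa\rho\|Z\|),\qquad\nabla_N\ell=O(\kappa\|Z\|^2),\qquad M=\bar M+O(\|\nabla\ell\|+\|K-\bar K\|). \tag{11}$$
*Here $\bar M$ is symmetric, and $\frac12\operatorname{tr}(Z^T\bar MZ)$ is the quadratic part in $Z$ of the function $g$ of Lemma 9 at $\bar K$.*

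*Moreover, consider flows in $\mathcal M$ with $N(0)=\epsilon S$ and $Z(0)=O(\epsilon)$, where $\epsilon\to0$. Up to any time $\ll\log(1/\epsilon)$,*
$$\rho(t)\le c\,\epsilon e^{ct}\le\epsilon^{0.9},\qquad N(t)=\epsilon S+o(\epsilon). \tag{12}$$

*Proof.* Let $\psi$ be $g$ or a component of $\phi$. The block is orthogonal to the $E_\omega$, since $|\lambda|<1$. So $\psi$ is invariant under $(N,Z)\mapsto(R^TNR,ZR)$ for orthogonal $R$, and it does not depend on $N$ when $Z=0$.

Taking $R=-I$ shows that $\psi$ is even in $Z$. At $N=0$, its quadratic part is an invariant quadratic form. It therefore equals $\frac12\operatorname{tr}(Z^TM_\psi Z)$ for a symmetric matrix $M_\psi$ that is analytic in $K_1$. Consequently,
$$\nabla_Z\psi=M_\psi Z+O(\rho\|Z\|),\qquad\nabla_N\psi=O(\|Z\|^2).$$
The chain rule and (7) give (11), with $M=M_g+\sum_a(\partial_af)M_{\phi_a}$.

By compactness of $\overline{\mathcal M}$, finitely many such neighborhoods cover all points of $\mathcal M$ with sufficiently small $\rho$. There $\dot\rho=O(\kappa\rho)$ and $\dot N=O(\kappa\rho^2)$. By (8), $\int_0^t\kappa\le2t+\bar\ell$. Grönwall's inequality gives (12). ∎

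**Lemma 13 (Cones).** *Let $\hat M$ be a symmetric operator whose negative eigenvalues are all at most $-\gamma<0$. Write $z=z_u+z_s$, where $z_u$ is the projection onto the negative eigenspaces. Suppose that $z(t)\ne0$ and*
$$\|\dot z+\hat Mz\|\le(\eta+\beta(t))\|z\|$$
*on an interval, where $\beta\ge0$ and $\int\beta\le\eta\le\frac1{10}\min\{\gamma,1\}$. For $s\le t$ in this interval:*

*(i) If $\|z_u(s)\|\ge\|z_s(s)\|$, then $\|z(t)\|\ge\frac14e^{\gamma(t-s)/2}\|z(s)\|$.*

*(ii) If $\|z_u\|\le\|z_s\|$ throughout $[s,t]$, then $\|z(t)\|\le4e^{\gamma(t-s)/5}\|z(s)\|$.*

*Proof.* The ratio $\vartheta=\|z_s\|/\|z_u\|$ satisfies $\dot\vartheta\le-\gamma\vartheta+(\eta+\beta)(1+\vartheta)^2$. This is at most $9\beta$ when $1\le\vartheta\le2$. In case (i), $\vartheta$ therefore stays below two, and $\frac d{dt}\log\|z_u\|\ge\gamma-3(\eta+\beta)$. In case (ii), $\frac d{dt}\log\|z_s\|\le2(\eta+\beta)$. Integrate these inequalities. ∎

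**Lemma 14 (Escape).** *Consider a sequence of flows in $\mathcal M$ with $N(0)=\epsilon S$ and $Z(0)=O(\epsilon)$, where $\epsilon\to0$, and times*
$$1\le s_0\ll s_1\ll\log(1/\epsilon)\ll s_2 .$$
*Suppose that $K(s_0)\to\bar K$, that the minimal part $K^\circ$ of $\bar K$ is stationary, and that $\ell(K(s_0))\to v=\ell(K^\circ)>0$. Suppose also that $\lambda$ is not an eigenvalue of $\bar W_{11}$, and that $H(\lambda)\ne0$ in Lemma 11. Then $\limsup\ell(K(s_2))<v$.*

*Proof.* Otherwise, pass to a subsequence with $\ell(K(s_2))\to v$. By (12), $\bar K$ has $\rho=0$. By (9),
$$\int_{s_0}^{s_2}\|\nabla\ell\|\to0,\qquad\text{so that }K(t)\to\bar K\text{ and }\rho(t)\to0\text{ uniformly on }[s_0,s_2]. \tag{13}$$
We show that the block must nevertheless grow. All estimates below are on $[s_0,s_2]$.

**Step 1: removing rotations.** Balancedness gives two expressions for one matrix,
$$\Delta=U^TU+(W-\lambda I)^T(W-\lambda I)=V^TV+(W-\lambda I)(W-\lambda I)^T .$$
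Its blocks satisfy
$$\Delta_{12}=G_+^TZ_++W_{21}^TN=G_-^TZ_-+W_{12}N^T, \tag{14}$$
$$\Delta_{22}=Z_+^TZ_++N^TN=Z_-^TZ_-+NN^T. \tag{15}$$
At $\bar K$, the matrices $G_\pm$ have full column rank and $\Delta=\operatorname{diag}(G_+^TG_+,0)$. Use the first expression to define $\Delta$ on a whole neighborhood of $\bar K$. Its spectral projector for the $d$ smallest eigenvalues is analytic there. So there is an analytic orthogonal matrix $R(K)$, equal to $I$ when $Z=0$, for which $R^T\Delta R$ is block diagonal.

Along the flow, $R=I+O(\rho)$, and (11) gives $\Omega:=R^T\dot R=O(\kappa\rho)$. Tildes will denote quantities of the rotated controller $\tilde K=(R^TWR,UR,VR)$. It lies in $\mathcal M$ and satisfies $\tilde Z=O(\rho)$, $\tilde N=N+O(\rho^2)$, and
$$\dot{\tilde K}=-\nabla\ell(\tilde K)+(\tilde W\Omega-\Omega\tilde W,\ \tilde U\Omega,\ \tilde V\Omega). \tag{16}$$

We need a sharper bound on $\Omega_{12}$. The block $\Delta_{12}$ is linear in $Z$. By (11), its derivative at $\tilde K$ along $\nabla\ell$ is $O(\kappa\|\tilde Z\|)$. Differentiating $\tilde\Delta_{12}=0$ therefore gives
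$$\tilde\Delta_{11}\Omega_{12}-\Omega_{12}\tilde\Delta_{22}=O(\kappa\|\tilde Z\|).$$
The spectra of the two diagonal blocks are uniformly separated, so $\Omega_{12}=O(\kappa\|\tilde Z\|)$. Reading off the coupling blocks of (16), we find
$$\dot{\tilde Z}=-\tilde M\tilde Z+\begin{bmatrix}\tilde G_+\\\tilde G_-\end{bmatrix}\Omega_{12}+O(\kappa\rho\|\tilde Z\|). \tag{17}$$

**Step 2: a square linear system.** The spaces $\ker\tilde G_+^T$ and $\ker\tilde G_-^T$ have dimensions $m$ and $p$. Choose orthonormal bases $E_+$ and $E_-$ that are analytic in $\tilde K_1$. Put
$$E=\operatorname{diag}(E_+,E_-),\qquad Y=E^T\tilde Z\in\mathbb R^{d\times d}.$$
Since $\tilde\Delta_{12}=0$, equation (14) gives $\tilde Z=EY+O(\rho\|Y\|)$. Also, $\dot E=O(\|\nabla\ell\|+\kappa\rho)$. Multiplication by $E^T$ removes the middle term of (17). Using (11) and (13), we get
$$\dot Y=-(\hat M+\Xi(t))Y+O(\kappa\rho\|Y\|),\qquad\|\Xi\|\le c\|\nabla\ell\|+o(1). \tag{18}$$
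Here $\hat M=\bar E^T\bar M\bar E$, and $\bar E$ is the value of $E$ at $\bar K$.

The matrix $\hat M$ has a negative eigenvalue. To see this, take $z_\pm$ from Lemma 11 and extend them by zero to the decoupled states of $\bar K_1$. The resulting vector $z$ lies in the range of $\bar E$. When only these couplings of one state are switched on, $g$ equals the loss in Lemma 11. Thus $z^T\bar Mz=4z_+^TH(\lambda)z_-<0$. Fix $\gamma>0$ for $\hat M$ as in Lemma 13.

**Step 3: the imbalance of the block keeps $Y$ invertible.** On $[s_0,s_1]$ we have $\rho\le\epsilon^{0.9}$. Equations (15) and (12) give
$$Y^T\begin{bmatrix}I_m&0\\0&-I_p\end{bmatrix}Y=\tilde N\tilde N^T-\tilde N^T\tilde N+O(\rho^3)=\epsilon^2\big(SS^T-S^TS+o(1)\big).$$
The matrix (4) is invertible. Hence $\|Y\|\,\sigma_{\min}(Y)\ge c_1\epsilon^2$ for some $c_1>0$. It follows that on $[s_0,s_1]$,
$$\|Y\|\ge\sqrt{c_1}\,\epsilon,\qquad\frac{\|Y\|}{\sigma_{\min}(Y)}=O(\rho^2/\epsilon^2). \tag{19}$$

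**Step 4: growth.** Choose a unit vector $a$ such that $Y(s_0)a$ is an eigenvector of $\hat M$ with negative eigenvalue. On $[s_0,s_1]$, multiply (18) by $a$. By (19), the last term is $O(\kappa\epsilon^{0.7}\|Ya\|)$. In view of (13), Lemma 13(i) applies to the vector $Ya$, and
$$\|Y(s_1)\|\ge\tfrac14e^{\gamma(s_1-s_0)/2}\sigma_{\min}(Y(s_0))\ge e^{\gamma s_1/2-O(s_0)}\|Y(s_0)\| .$$
The second inequality uses (19) and (12) at time $s_0$.

By (18) and (13), Lemma 13 also applies to the whole matrix $Y$, with the operator $Y\mapsto\hat MY$, on all of $[s_0,s_2]$. Since $s_0\ll s_1$, the growth just found violates conclusion (ii) on $[s_0,s_1]$. So $\|Y_u\|\ge\|Y_s\|$ at some time in that interval. Part (i) and (19) now give
$$\|Y(s_2)\|\ge\tfrac14\sqrt{c_1}\,\epsilon\,e^{\gamma(s_2-s_1)/2}\to\infty .$$
This contradicts (13), because $Y=O(\rho)$. ∎

# G Proofs of Theorem 4 and Proposition 5

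**Proof of Theorem 4.** For large $\tau$, the initialization lies in $\mathcal M$ with $\bar\ell=\ell(K_0)+1$. By Theorem 1, it remains to show that the limiting loss is zero. Suppose that it is positive along a sequence $\tau\to\infty$. It is then at least the smallest positive stationary value.

For $j=0,\dots,q$, use (8) to choose
$$t_j\in[\tau^{j+1/2},\,2\tau^{j+1/2}]\qquad\text{with}\qquad\nabla\ell(K(t_j))\to0 .$$
Pass to a subsequence along which each $K(t_j)$ converges. By Lemma 10, $\ell(K(t_j))$ tends to a positive stationary value $v_j$. These values are nonincreasing in $j$.

Define $i_0=0$ and $i_{a+1}=(d+1)i_a+k_0+2n+1$. Then $i_\nu\le q$. There are only $\nu$ positive stationary values, so two consecutive indices $i=i_a$ and $i'=i_{a+1}$, with $a<\nu$, satisfy $v_i=v_{i'}$.

Let $\bar K=\lim K(t_i)$. For every $j>i$ we have $t_i\ll\tau^j=\log(1/\epsilon_j)$. By (12), block $j$ is decoupled in $\bar K$ and has recurrent matrix $\lambda_jI$. The blocks $0,\dots,i$ contain $k_0+di$ states, and so contribute at most that many eigenvalues to $\bar W$. The function $H$ of the minimal part of $\bar K$ has at most $2n-1$ zeros.

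The set $\{i+2,\dots,i'\}$ has $k_0+di+2n$ elements. It therefore contains an index $j$ for which $\lambda_j$ is none of these eigenvalues and zeros. Apply Lemma 14 to block $j$, with
$$(s_0,s_1,s_2)=(t_i,\ t_{j-1},\ t_j).$$
It gives $v_j<v_i$. This contradicts $v_j\ge v_{i'}=v_i$. ∎

**Proof of Proposition 5.** Let $\bar K_0$ be the limit of the flow from $K_0$. Exclude the values of $\lambda_1$ forbidden by Definition 2, the eigenvalues of the recurrent matrix of $\bar K_0$, and the zeros of the function $H$ of its minimal part.

Take any sequence $\epsilon_1\to0$, and put $s_1=(\log(1/\epsilon_1))^{1/2}$ and $s_2=(\log(1/\epsilon_1))^2$. On bounded time intervals, the padded flows converge to the flow from $K_0$ with the decoupled block $\lambda_1I$ appended. So if $s_0\to\infty$ slowly enough, then $s_0\ll s_1$, $K(s_0)\to\bar K_0\oplus\lambda_1I$ and $\ell(K(s_0))\to v$. By Lemma 14, the loss falls below $v$ for all sufficiently small $\epsilon_1$.

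The padded initialization is again balanced and stabilizing, so the construction can be repeated. Each repetition moves to a smaller stationary value, and there are only $\nu$ positive ones. ∎
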